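# A SHARP EXPONENTIAL INEQUALITY FOR ρ\*-MIXING RANDOM FIELDS AND THE WORST-CASE ALMOST COMPLETE ERROR OF THE FUNCTIONAL kNN CONDITIONAL DISTRIBUTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the k Nearest Neighbour (kNN) estimator of a Hölder conditional distribution function at a fixed curve. The data are $\hat{\mathbf n}$ observations of a strictly stationary field on $\mathbb Z^M$ that is strongly mixing with no cardinality factor, or equivalently ρ\*-mixing. For every regular mixing rate, however slow, we find the worst-case almost complete stochastic error, uniformly over $\log^{10}\hat{\mathbf n}\le k\le\hat{\mathbf n}/\log\hat{\mathbf n}$. The rate $\sqrt{\log\hat{\mathbf n}/k}$ of independent data is guaranteed if and only if the mixing rate is at least polynomial, and any positive exponent suffices. For the uniform kernel, non-clustering covariates and mixing rate $r^{-\gamma}$, the best constant is $\sqrt{\kappa(\gamma/M)/2}$, where $\kappa(g)=\max_{j=0,1,\dots}(j+1)(1-jg)$. The main tool is an exponential inequality for ρ\*-mixing sums whose exponent is asymptotically optimal. The same methods show that bounded stationary ρ\*-mixing sequences can violate the law of the iterated logarithm, and by how much.

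**Keywords:** functional data analysis, spatial data, k Nearest Neighbour method, interlaced mixing, exponential inequality.

## 1. Introduction

Curves recorded at the sites of a spatial network are rarely independent. A basic question of nonparametric spatial statistics is how much dependence an estimator can bear before it loses the accuracy it has for independent data.

Kernel estimation on lattices goes back to Tran (1990) and Carbon, Tran and Wu (1997). Laksaci and Mechab (2010) treated functional covariates, in the framework of Ferraty and Vieu (2006). For independent functional data, the kNN method was studied by Burba, Ferraty and Vieu (2009). Kara, Laksaci, Rachdi and Vieu (2017) made its rates uniform in $k$, in the spirit of Einmahl and Mason (2005). This uniformity is what allows $k$ to be chosen from the data. For dependent data, see also Ahmed, N'diaye, Attouch and Dabo-Niang (2018), the mean square bounds of Bouka (2026), and the study of neighbour radii by Gao, Hou and Lin (2026).

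Our starting point is Bouabsa (2022), who states a uniform in bandwidth almost complete rate for the spatial kNN estimator of the conditional distribution function (cdf). The hypotheses there include $\sum_i i^\gamma\Phi(i)<\infty$ with $\gamma>5M$ for the mixing rate $\Phi$, a bound on joint small ball probabilities, and a polynomial lower bound on the mass of the window. The first and third come from coupling blocks with independent copies. That paper singles out the case in which the mixing bound does not depend on the sizes of the two sets of sites. We determine what is really needed in this case.

For such fields, moment inequalities of each fixed order are known (Bradley, 1992; Bryc and Smoleński, 1993; Utev and Peligrad, 2003). Moments of fixed order do not reach deviations of $\sqrt{\log\hat{\mathbf n}}$ standard deviations. We show that when the maximal correlation between groups of blocks is at most $e^{-\lambda}$, with $\lambda$ large and no dominant block, the worst-case probability of a deviation of $t$ standard deviations is governed by the exponent
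$$R_\lambda(t)=\min_{j=0,1,2,\dots}\Big\{j\lambda+\frac{t^2}{2(j+1)}\Big\}.\tag{1}$$
The upper bound uses no coupling. The lower bound is attained by strictly stationary fields.

For the estimator, under the regularity hypotheses of Section 3 and for $\log^{10}\hat{\mathbf n}\le k\le \hat{\mathbf n}/\log\hat{\mathbf n}$, this has three consequences.

- A mixing rate $r^{-\gamma}$ with any $\gamma>0$ gives the rate of independent data. No joint small ball condition is needed.
- For every regular subpolynomial mixing rate, the rate of independent data can fail. We find the rate that replaces it.
- For the uniform kernel and non-clustering covariates, the constant of independent data is guaranteed exactly when $\gamma\ge M/2$. The formula for the best constant changes at each of $\gamma=M/2,M/4,M/6,\dots$

Shao (1993) proved the law of the iterated logarithm for ρ-mixing sequences under logarithmic mixing rates. As a by-product, we show that it can fail for bounded ρ\*-mixing sequences with rate $(\log r)^{-\gamma}$, $\gamma<1/2$, and we find the sharp upper envelope.

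Section 2 introduces the model and the estimator. Section 3 lists the hypotheses. Section 4 contains the results and their proofs.

## 2. The spatial model and the kNN estimator

Let $W_{\mathbf i}=(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb Z^M$, be a strictly stationary field with values in $\mathcal G\times\mathbb R$, where $(\mathcal G,d)$ is a semi-metric space. It is observed on $I_{\mathbf n}=\prod_{l=1}^M\{1,\dots,n_l\}$, and $\hat{\mathbf n}=n_1\cdots n_M$. Fix $a\in\mathcal G$ and a regular version $F^{a'}(b)$ of $\mathbb P(B_{\mathbf 0}\le b\mid A_{\mathbf 0}=a')$. Put
$$\varphi_a(t)=\mathbb P(d(a,A_{\mathbf 0})\le t),\qquad \varphi_a^{-1}(u)=\inf\{t:\varphi_a(t)\ge u\}.$$
Let $P_k$ be the $k$th smallest of the distances $d(a,A_{\mathbf i})$, $\mathbf i\in I_{\mathbf n}$. Given a kernel $L$ and a distribution function $J$, the estimator is
$$\hat F^a_{k,h}(b)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}L(d(a,A_{\mathbf i})/P_k)\,J((b-B_{\mathbf i})/h)}{\sum_{\mathbf i\in I_{\mathbf n}}L(d(a,A_{\mathbf i})/P_k)}.$$
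For $h=0$ the factor involving $J$ is read as $\mathbf 1\{B_{\mathbf i}\le b\}$.

Distances between sites are taken in the sup norm. Write $\mathcal B(Z)=\sigma(W_{\mathbf i},\mathbf i\in Z)$. Let $\alpha$ be the strong mixing coefficient of two σ-fields and $\rho$ their maximal correlation. Define
$$\alpha^*(r)=\sup\alpha(\mathcal B(Z),\mathcal B(Z')),\qquad\rho^*(r)=\sup\rho(\mathcal B(Z),\mathcal B(Z')),$$
where the suprema run over all finite $Z,Z'$ at distance at least $r$.

Bradley (1993) showed that for a strictly stationary field with $\alpha^*(r)\to0$,
$$\alpha^*(r)\le\rho^*(r)\le2\pi\alpha^*(r).\tag{2}$$
His argument applies to any state space. Take a $\mathcal B(Z)$-measurable and a $\mathcal B(Z')$-measurable variable with correlation $c\ge0$, and add up many widely separated translates of this pair. The normalised sums approach a Gaussian pair with correlation $c$, whose quadrant probability gives $\arcsin(c)/2\pi\le\alpha^*(r)$.

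## 3. Hypotheses and asymptotic scales

The letters $C,c$ denote positive constants that may change from line to line. Almost complete (a.co.) statements refer to summation over all $\mathbf n\in\mathbb N^M$ with $\hat{\mathbf n}$ large, with no restriction on the ratios $n_l/n_{l'}$.

- **(K1)** $\alpha^*(r)\le Ce^{-\Lambda(r)}$, where $\Lambda\ge0$ is *regular*: it is non-decreasing and unbounded, and $\Lambda(r)/\log r$ is eventually non-increasing.
- **(K2)** $\varphi_a$ is continuous, $\varphi_a(0)=0$, and $\varphi_a(t)>0$ for $t>0$.
- **(K3)** There are $C_1,C_2\ge0$ and $\beta_1,\beta_2>0$ such that, for $a'$ near $a$ and all $b,b'$,
$$|F^{a'}(b)-F^a(b)|\le C_1d(a,a')^{\beta_1},\qquad|F^a(b)-F^a(b')|\le C_2|b-b'|^{\beta_2}.$$
- **(K4)** $L$ is continuous and non-increasing on $[0,1]$, vanishes outside it, and $L(1)>0$. Also $C_J=\int|y|^{\beta_2}dJ(y)<\infty$.

The next hypothesis is used only for the exact constant.

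- **(K5)** (No clustering.) For each $\mathbf i\ne\mathbf 0$, $\mathbb P(d(a,A_{\mathbf 0})\le t,\ d(a,A_{\mathbf i})\le t)=o(\varphi_a(t))$ as $t\to0$.

The minimum in (1) is attained at $j$ exactly when
$$2\lambda j(j+1)\le t^2\le2\lambda(j+1)(j+2).\tag{3}$$
Differentiating on these pieces shows that $R_\lambda$ is $2\sqrt\lambda$-Lipschitz and that $R_\lambda(t)/t$ is non-decreasing. Thus, for $c\ge1$ and $t\ge0$,
$$cR_\lambda(t)\le R_\lambda(ct)\le c^2R_\lambda(t),\qquad R_\lambda\le R_{c\lambda}\le cR_\lambda,\qquad\min(\lambda,t^2/2)\le R_\lambda(t)\le t^2/2.\tag{4}$$
The solution $t$ of $R_\lambda(t)=x$ is
$$T(x,\lambda)=\sqrt{2x\,\kappa(\lambda/x)},\qquad\kappa(g)=\max_{j=0,1,\dots}(j+1)(1-jg).$$
By (4), multiplying either argument of $T$ by $c\ge1$ changes $T$ by a factor of at most $c$. Also $\sqrt{2x}\le T(x,\lambda)\le x$ when $x,\lambda\ge4$.

We have $\kappa(g)=1$ for $g\ge1/2$, $\kappa(g)>1$ for $g<1/2$, and $\kappa(g)\sim1/(4g)$ as $g\to0$. We write
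$$\lambda_{\mathbf n}=\Lambda(\hat{\mathbf n}^{1/M}),\qquad\kappa_{\mathbf n}=\kappa(\lambda_{\mathbf n}/\log\hat{\mathbf n}),\qquad T_{\mathbf n}=T(\log\hat{\mathbf n},\lambda_{\mathbf n}).$$

**Remarks on the hypotheses**

(K1) is the case $\Psi\equiv1$ of the mixing condition in Bouabsa (2022). Our upper bounds do not cover unbounded cardinality factors $\Psi$.

Every field with $\alpha^*(r)\to0$ satisfies (K1) for some regular $\Lambda$. One can take
$$\Lambda(r)=\inf_{s\ge2}\Lambda_0(s)\max(1,\log r/\log s),\qquad\Lambda_0(s)=\min(s,-\log\alpha^*(s)).$$
Regularity implies $\Lambda(cr)=\Lambda(r)+O(1)$, so the choice of norm on $\mathbb Z^M$ is immaterial. The standard examples are Gaussian fields with a continuous positive spectral density (Rosenblatt, 1985), and sitewise functions of independent copies of such a field. See Bradley (2005) for a survey.

(K5) is a qualitative weakening of the joint small ball condition in Bouabsa (2022).

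## 4. Results and proofs

### 4.1. The exponential inequality

Call $Y_1,\dots,Y_m$ *ρ-interlaced* if, for every $E\subset\{1,\dots,m\}$, the maximal correlation between $(Y_j)_{j\in E}$ and $(Y_j)_{j\notin E}$ is at most $\rho$. Write $S=\sum Y_j$, $V=\sum Y_j^2$ and $Y^*=\max|Y_j|$.

**Theorem 4.1.** *For each $\theta\in(0,1)$ there is $C_\theta$ with the following property. Let $Y_1,\dots,Y_m$ be centred and $e^{-\lambda}$-interlaced, with $\sum\mathbb EY_j^2\le v$. If $\lambda\ge C_\theta$, $t\ge C_\theta$ and $p\ge2$, then*
$$\mathbb P(S>t\sqrt v)\le e^{-\theta R_\lambda(t)}+\Big(C_\theta\,p^{3/2}\,\frac{\|Y^*\|_{2p}}{\sqrt v}\Big)^p.$$

The proof rests on two lemmas. Both split the sum at random, a device of Bradley (1992) and Bryc and Smoleński (1993). Let $\epsilon_j$ be independent symmetric signs, independent of everything else. Put $D=\sum\epsilon_jY_j$ and $S_\pm=(S\pm D)/2$. For fixed signs, $S_+$ and $S_-$ are sums over complementary sets.

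The first lemma is a version of those authors' inequalities with explicit dependence on $p$. The passage from a correlation bound to high moments and tails is modelled on arguments for Poincaré inequalities (Gromov and Milman, 1983; Aida and Stroock, 1994).

**Lemma 4.1.** *If the $Y_j$ are centred and ρ-interlaced with $\rho\le1/4$, then for $p\ge2$*
$$\mathbb ES^2\le\frac{1+\rho}{1-\rho}\,\mathbb EV,\qquad\|S\|_p\le4p^{3/2}\|V^{1/2}\|_p.$$

**Proof.** Assume that the right-hand sides are finite, and fix the signs. With $s^2=\mathbb ES_+^2+\mathbb ES_-^2$ we have $\mathbb ES^2\le(1+\rho)s^2$ and $\mathbb ED^2\ge(1-\rho)s^2$. Averaging over the signs gives the first bound.

For the second, keep the signs fixed. Put $f_\pm=(|S_\pm|-2s)_+^{p/2}$ and $N^p=\mathbb Ef_+^2+\mathbb Ef_-^2$. Since $\mathbb P(f_\pm\ne0)\le1/4$, we have $\mathbb Ef_\pm\le\|f_\pm\|_2/2$. Therefore
$$\mathbb Ef_+f_-\le(\tfrac14+\rho)\|f_+\|_2\|f_-\|_2\le N^p/4.$$
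The mean value theorem and Hölder's inequality give
$$N^p/2\le\mathbb E(f_+-f_-)^2\le(p^2/4)N^{p-2}\|D\|_p^2.$$
Hence $\|S\|_p\le4s+2N\le(8/\sqrt3+\sqrt2\,p)\|D\|_p\le4p\|D\|_p$. Average the $p$th power over the signs and apply Khintchine's inequality with constant $\sqrt p$. ∎

**Lemma 4.2.** *Let $Y=(Y_j)$ be ρ-interlaced with $\rho\le1/4$, and let $Y'$ be an independent copy. Suppose that the $2\times2$ Gram matrix of the vectors $Y,Y'\in\mathbb R^m$ has norm at most $1$, except with probability $\varepsilon$. Put*
$$H(t)=\mathbb P(S>t),\qquad\tilde H(t)=\mathbb Ee^{-(t-S)_+^2/2}.$$
*Then, for all real $t$,*
$$H(t+2)\le2\tilde H(t)^2+2\rho\tilde H(t)+3\varepsilon.\tag{5}$$

**Proof.** Let $p_\pm=\mathbb P(S\pm D>t\mid\epsilon)$. Given $Y$ with $V\le1$, the event $|D|\le2$ has probability at least $3/4$. So
$$\tfrac34(H(t+2)-\varepsilon)\le\mathbb P(S+D>t,\ S-D>t)\le\mathbb Ep_+p_-+\rho\,\mathbb E\sqrt{p_+p_-}.$$
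By symmetry and Hoeffding's inequality in the signs, $\mathbb E\sqrt{p_+p_-}\le\mathbb Ep_+\le\tilde H(t)+\varepsilon$.

Form $S',D'$ from $Y'$ with the *same* signs. Then $\mathbb Ep_+p_-=\mathbb P(S+D>t,\ S'-D'>t)$. With $u=(t-S)_+$ and $u'=(t-S')_+$, this event implies
$$\sum_j\epsilon_j(uY_j-u'Y_j')\ge u^2+u'^2.$$
When the Gram matrix has norm at most $1$, the squared coefficients on the left add up to at most $u^2+u'^2$. Hoeffding's inequality then bounds the conditional probability by $e^{-(u^2+u'^2)/2}$. Thus $\mathbb Ep_+p_-\le\tilde H(t)^2+\varepsilon$, and (5) follows. ∎

**Proof of Theorem 4.1.** Take $v=1$. Fix $\theta<\vartheta<\beta<1$ and $\eta>0$ with $\vartheta/(1+\eta)>\theta$.

*Step 1: the Gram matrix.* Put $\Delta=4p^{3/2}\|Y^*\|_{2p}$. We may assume $\Delta\le1/2$, since otherwise the claim is trivial. Lemma 4.1, applied to the variables $Y_j^2-\mathbb EY_j^2$, gives
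$$\|V-\mathbb EV\|_p\le4p^{3/2}\big(\|Y^*V^{1/2}\|_p+\|Y^*\|_2\big)\le\Delta(\|V\|_p^{1/2}+1).$$
It follows that $\|V\|_p^{1/2}\le3/2$ and $\|V-\mathbb EV\|_p\le3\Delta$. The same lemma, applied conditionally on $Y'$, gives $\|\sum Y_jY_j'\|_p\le2\Delta$. Hence the Gram matrix has norm at most $1+\eta$, except with probability $\varepsilon=(8\Delta/\eta)^p$. Divide all the $Y_j$ by $\sqrt{1+\eta}$, so that (5) holds with $\rho=e^{-\lambda}$.

*Step 2: solving the recursion.* Let $u_0$ be large, depending only on $\vartheta$ and $\beta$. Put
$$t_0=\sqrt2\,e^{(u_0+2)^2/4},\qquad\bar H(t)=\exp\{-\vartheta R_\lambda((t-t_0)_+)\}.$$
We claim that $H(t)\le\bar H(t)$ whenever $\bar H(t)\ge9\varepsilon$. This is trivial for $t\le t_0$. For $t_0<t\le t_0+u_0+2$ it follows from $\mathbb ES^2\le2$ and Chebyshev's inequality.

We continue by induction in steps of length $2$. Suppose that $u=t-t_0\ge u_0$, that $\bar H(t+2)\ge9\varepsilon$, and that $H\le\bar H$ on $(-\infty,t]$. Let $\Xi\ge0$ satisfy $\mathbb P(\Xi>z)=e^{-z^2/2}$, so that $\tilde H(t)=\mathbb EH(t-\Xi)$. For $z\ge0$, the Cauchy–Schwarz inequality gives
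$$R_\lambda((u-z)_+)+\frac{z^2}{2\beta}\ge\tilde R(u):=\min_{j\ge0}\Big\{j\lambda+\frac{u^2}{2(j+1+\beta)}\Big\}.$$
Therefore $\tilde H(t)\le Ke^{-\vartheta\tilde R(u)}$, where $K=\mathbb Ee^{\vartheta\Xi^2/2\beta}=(1-\vartheta/\beta)^{-1}$.

Term by term comparison shows that $\tilde R\ge R_\lambda/(1+\beta)$ and $\lambda+\tilde R\ge R_\lambda$. The first inequality and (4) give
$$\frac{2\tilde H(t)^2}{\bar H(t+2)}\le2K^2\exp\Big\{-\vartheta\Big(\frac2{1+\beta}-\Big(1+\frac2{u_0}\Big)^2\Big)R_\lambda(u)\Big\}.$$
The second inequality and the Lipschitz bound give
$$\frac{2e^{-\lambda}\tilde H(t)}{\bar H(t+2)}\le2Ke^{-(1-\vartheta)\lambda+4\sqrt\lambda}.$$
Since $R_\lambda(u)\ge\min(\lambda,u_0^2/2)$, both ratios are at most $1/3$ when $u_0$ and $\lambda$ are large. Then (5) gives $H(t+2)\le\bar H(t+2)$, which proves the claim.

As $H$ is monotone and $\bar H$ is continuous, $H\le\max(\bar H,9\varepsilon)$ everywhere. For the original variables this reads
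$$\mathbb P(S>t)\le\exp\{-\vartheta R_\lambda((t/\sqrt{1+\eta}-t_0)_+)\}+9\varepsilon.$$
By (4), the first term is at most $e^{-\theta R_\lambda(t)}$ for $t\ge C_\theta$. ∎

### 4.2. The error of the estimator, uniformly in bandwidth

Let $\mathcal K_{\mathbf n}=\{k:\log^{10}\hat{\mathbf n}\le k\le\hat{\mathbf n}/\log\hat{\mathbf n}\}$. Fix an integer $r_0$ with $\rho^*(r_0)\le1/4$. Put $\Gamma=1$ if (K5) holds, and $\Gamma=2r_0^M$ otherwise.

**Theorem 4.2.** *Assume (K1)–(K4) and let $\varepsilon>0$. There are events $\Omega_{\mathbf n}$ with $\sum_{\mathbf n}\mathbb P(\Omega_{\mathbf n}^c)<\infty$ on which, for all $k\in\mathcal K_{\mathbf n}$ and all $h\ge0$,*
$$\sup_{b\in\mathbb R}|\hat F^a_{k,h}(b)-F^a(b)|\le\frac{L(0)}{L(1)}\Big\{2C_1\,\varphi_a^{-1}\Big(\frac{2k}{\hat{\mathbf n}}\Big)^{\beta_1}+(1+\varepsilon)\sqrt{\frac{\Gamma\kappa_{\mathbf n}\log\hat{\mathbf n}}{2k}}\Big\}+C_2C_Jh^{\beta_2}.$$
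*In particular, the bound holds for any data-driven $k\in\mathcal K_{\mathbf n}$ and $h\ge0$.*

**Proof.** The variables $U_{\mathbf i}=\varphi_a(d(a,A_{\mathbf i}))$ are uniform on $[0,1]$. Almost surely, for all $t$, $d(a,A_{\mathbf i})\le t$ is equivalent to $U_{\mathbf i}\le\varphi_a(t)$. Define
$$\zeta_{\mathbf i}(u,b)=\mathbf 1\{U_{\mathbf i}\le u\}\big(\mathbf 1\{B_{\mathbf i}\le b\}-F^a(b)\big),$$
$$S(u,b)=\sum_{\mathbf i\in I_{\mathbf n}}\zeta_{\mathbf i}(u,b),\qquad Q(u)=\sum_{\mathbf i\in I_{\mathbf n}}\mathbf 1\{U_{\mathbf i}\le u\}.$$
By (K4), $L$ is a mixture, of total mass $L(0)$, of indicators $\mathbf 1_{[0,s]}$ with $s\le1$. The denominator of the estimator is at least $kL(1)$. Hence, whenever $Q(\bar u)\ge k$,
$$\sup_b|\hat F^a_{k,0}(b)-F^a(b)|\le\frac{L(0)}{kL(1)}\sup_{u\le\bar u,\ b}|S(u,b)|.\tag{6}$$
Moreover $\hat F^a_{k,h}(b)=\int\hat F^a_{k,0}(b-hy)\,dJ(y)$, so smoothing adds at most $C_2C_Jh^{\beta_2}$ to the uniform error.

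Fix a small $\eta>0$. Let $\Omega_{\mathbf n}$ be the event that the conclusions of Lemma 4.5 below hold at every $\bar u=(1+\eta)^l\log^{10}\hat{\mathbf n}/\hat{\mathbf n}$, $l=0,1,\dots$, in the range of that lemma. There are $O(\log\hat{\mathbf n})$ such points, and $\sum_{\mathbf n}\hat{\mathbf n}^{-1-c}\log\hat{\mathbf n}<\infty$.

Given $k\in\mathcal K_{\mathbf n}$, take the first such point with $(1-\eta)\hat{\mathbf n}\bar u\ge k$. Then $Q(\bar u)\ge k$ and $\hat{\mathbf n}\bar u\le k(1+\eta)/(1-\eta)\le2k$. The theorem follows from (6) and Lemma 4.5. ∎

It remains to prove Lemma 4.5. We use a variant of the blocks of Tran (1990). Fix integers $q,r\ge1$. For $\mathbf e\in\{0,\dots,q\}^M$, keep the sites $\mathbf i$ with $\lfloor i_l/r\rfloor\not\equiv e_l\pmod{q+1}$ for all $l$. They form cubes of side $qr$ at mutual distance more than $r$, and each site is kept for $q^M$ values of $\mathbf e$. So any finite sum $S_Z=\sum_{\mathbf i\in Z}\xi_{\mathbf i}$, with $\xi_{\mathbf i}=f(W_{\mathbf i})$, can be written as
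$$S_Z=q^{-M}\sum_{\mathbf e}S_Z^{\mathbf e},\tag{7}$$
where each of the $(q+1)^M$ terms $S_Z^{\mathbf e}$ is a sum of $\rho^*(r)$-interlaced block sums.

**Lemma 4.3.** *Under (K1), $\operatorname{Var}S_Z\le2r_0^M|Z|\,\mathbb E\xi_{\mathbf 0}^2$ for every finite $Z$. If (K2) and (K5) also hold and $|\xi_{\mathbf i}|\le\mathbf 1\{U_{\mathbf i}\le u\}$, then*
$$\operatorname{Var}S_Z\le|Z|\big(\mathbb E\xi_{\mathbf 0}^2+o(u)\big)\quad\text{as }u\to0,$$
*uniformly in $f$ and $Z$.*

**Proof.** For the first bound, split $Z$ into the $r_0^M$ residue classes modulo $r_0$. Apply Lemma 4.1 to each class and use the Cauchy–Schwarz inequality.

For the second, fix $q$ and $r$. By (K5), the covariance at two distinct sites of one cube is $o(u)$. So (7) and Lemma 4.1 give
$$\operatorname{Var}S_Z\le\Big(1+\frac1q\Big)^{2M}\frac{1+\rho^*(r)}{1-\rho^*(r)}\,|Z|\big(\mathbb E\xi_{\mathbf 0}^2+o(u)\big).$$
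Since $\mathbb E\xi_{\mathbf 0}^2\le u$ and $q,r$ can be arbitrarily large, the claim follows. ∎

**Lemma 4.4.** *Assume (K1), and fix $\theta\in(0,1)$ and $K\ge1$. There is $N_0$ such that the following holds for $\hat{\mathbf n}\ge N_0$ and $t\ge N_0$. Let $\xi_{\mathbf i}=f(W_{\mathbf i})$ be centred with $|\xi_{\mathbf i}|\le K$. Suppose that $\operatorname{Var}S_Z\le v(|Z|+K)$ for all boxes $Z$, and that $\hat{\mathbf n}v\ge K^{-1}\log^{10}\hat{\mathbf n}$. Then every box $Z\subset I_{\mathbf n}$ satisfies*
$$\mathbb P\big(|S_Z|>t\sqrt{\hat{\mathbf n}v}\big)\le e^{-\theta R_{\lambda_{\mathbf n}}(t)}+\hat{\mathbf n}^{-K}.$$

**Proof.** Choose $\vartheta<1$ with $\vartheta^5>\theta$. Use (7) with $r=\lceil\hat{\mathbf n}^{\vartheta/M}\rceil$ and a fixed $q$ such that $(q/(q+1))^M>\vartheta$. Regularity gives $\Lambda(r)\ge\vartheta\lambda_{\mathbf n}$. By (2), $\rho^*(r)\le e^{-\vartheta^2\lambda_{\mathbf n}}$ for large $\hat{\mathbf n}$.

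The longest side of $I_{\mathbf n}$ is at least $\hat{\mathbf n}^{1/M}$, so only $o(\hat{\mathbf n})$ cubes meet $I_{\mathbf n}$. The block variances therefore add up to at most $(1+o(1))\hat{\mathbf n}v$. Apply Theorem 4.1, with parameter $\vartheta$, to each $\pm S_Z^{\mathbf e}$. By (4), the exponential terms add up to at most
$$2(q+1)^Me^{-\vartheta^5R_{\lambda_{\mathbf n}}(t)}\le e^{-\theta R_{\lambda_{\mathbf n}}(t)}.$$

For the remainder, take $p=\log\hat{\mathbf n}$. For a block $Z'$ put $V'=\sum_{Z'}\xi_{\mathbf i}^2$. Apply Lemma 4.1 on the residue classes modulo $r_0$, first to $\xi_{\mathbf i}^2-\mathbb E\xi_{\mathbf i}^2$ and then to $\xi_{\mathbf i}$. This gives
$$\|V'\|_p\le Cv|Z'|+Cp^{3/2}\|V'\|_p^{1/2},$$
$$\|S_{Z'}\|_{2p}\le Cp^{3/2}\|V'\|_p^{1/2}\le Cp^{3/2}(vr^M+p^3)^{1/2}.$$
Taking the maximum over at most $\hat{\mathbf n}$ blocks costs a factor $\hat{\mathbf n}^{1/2p}=\sqrt e$. The quantity raised to the power $p$ in Theorem 4.1 is thus at most $Cp^3(\hat{\mathbf n}^{\vartheta-1}+p^{-7})^{1/2}$, which tends to $0$. Its $p$th power is $o(\hat{\mathbf n}^{-K})$. ∎

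**Lemma 4.5.** *Assume (K1)–(K3) and let $\eta\in(0,1)$. There is $c>0$ such that, for large $\hat{\mathbf n}$ and each $\bar u\in[\log^{10}\hat{\mathbf n}/\hat{\mathbf n},\,2/\log\hat{\mathbf n}]$, with probability at least $1-\hat{\mathbf n}^{-1-c}$ we have $Q(\bar u)\ge(1-\eta)\hat{\mathbf n}\bar u$ and*
$$\sup_{u\le\bar u,\ b}|S(u,b)|\le C_1\hat{\mathbf n}\bar u\,\varphi_a^{-1}(\bar u)^{\beta_1}+\frac{1+\eta}2\,T_{\mathbf n}\sqrt{\Gamma\hat{\mathbf n}\bar u}.$$

**Proof.** Fix a large integer $m$ and put $N=m\hat{\mathbf n}$. For $0\le l\le N$ let $u_l=l\bar u/N$, and choose $b_l$ with $F^a(b_l)=l/N$, where $b_0=-\infty$ and $b_N=\infty$. Call a grid point $(u_l,b_{l'})$ *coarse* if $\hat{\mathbf n}$ divides both $l$ and $l'$. By (K3), for $u\le\bar u$,
$$|\mathbb E\zeta_{\mathbf 0}(u,b)|\le C_1\bar u\,\varphi_a^{-1}(\bar u)^{\beta_1},\qquad\mathbb E\zeta_{\mathbf 0}(u,b)^2\le(\tfrac14+o(1))\bar u.$$

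At the $(m+1)^2$ coarse points, apply Lemmas 4.3 and 4.4 with
$$v=(1+\eta/4)^2\Gamma\bar u/4,\qquad t=(1+\eta/4)T_{\mathbf n}.$$
By (4), $R_{\lambda_{\mathbf n}}(t)\ge(1+\eta/4)\log\hat{\mathbf n}$. Take $\theta$ close to $1$. Then, except with probability $O(\hat{\mathbf n}^{-1-\eta/8})$, all coarse points satisfy
$$|S-\mathbb ES|\le\tfrac12(1+\eta/4)^2T_{\mathbf n}\sqrt{\Gamma\hat{\mathbf n}\bar u}.$$

Next consider the difference between $\zeta_{\mathbf 0}$ at a grid point and at a nearest coarse point. For large $\hat{\mathbf n}$ its second moment is at most $C\bar u/m$, with $C$ independent of $m$. The same is true of $\mathbf 1\{u_l<U_{\mathbf 0}\le u_{l+1}\}$. Apply Lemmas 4.3 and 4.4 to these $O(\hat{\mathbf n}^2)$ functions, with $v=2r_0^MC\bar u/m$, $t=5T_{\mathbf n}$ and $\theta=4/5$. Except with probability $O(\hat{\mathbf n}^{-2})$, all their centred sums are bounded by $C'm^{-1/2}T_{\mathbf n}\sqrt{\hat{\mathbf n}\bar u}$, with $C'$ independent of $m$. In the same way,
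$$|Q(\bar u)-\hat{\mathbf n}\bar u|\le CT_{\mathbf n}\sqrt{\hat{\mathbf n}\bar u}=o(\hat{\mathbf n}\bar u).$$

Finally, for $u\in[u_l,u_{l+1}]$ and $b\in[b_{l'},b_{l'+1}]$,
$$|S(u,b)-S(u_l,b)|\le Q(u_{l+1})-Q(u_l),$$
$$S(u_l,b_{l'})-1\le S(u_l,b)\le S(u_l,b_{l'+1})+1.$$
The count $Q(u_{l+1})-Q(u_l)$ has mean at most $1$. Choosing $m$ large completes the proof. ∎

### 4.3. Optimality

The stochastic term in Theorem 4.2 cannot be reduced, whatever the regular mixing rate and whatever the law of the covariate.

**Theorem 4.3.** *Let $\Lambda$ be regular, let $\mu$ be a law on $\mathcal G$ satisfying (K2), and let $\varepsilon\in(0,1)$. Take $L=\mathbf 1_{[0,1]}$ and $k=\lfloor\chi(\hat{\mathbf n})\rfloor$. Here, for large $N$, $\chi(N)$ is non-decreasing, $\chi(N)/N$ is non-increasing, and $\log^{10}N\le\chi(N)\le N/\log N$.*

*There is a strictly stationary field, with $(A_{\mathbf i})$ i.i.d. of law $\mu$, that satisfies (K1), (K5) and (K3) with $C_1=0$, and for which*
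$$\sum_{\mathbf n}\mathbb P\Big(\hat F^a_{k,0}(0)-F^a(0)>(1-\varepsilon)\sqrt{\frac{\kappa_{\mathbf n}\log\hat{\mathbf n}}{2k}}\Big)=\infty.$$
*If $dJ$ is supported in $[-1,1]$, the same holds for $\hat F^a_{k,h}$ with any $h\le1$.*

**Proof.** Fix a small $\delta>0$. Apply Lemma 4.6 below with
$$\ell_s=2^s,\qquad x_s=M\log\ell_s,\qquad\lambda_s=\Lambda(\ell_s),$$
and let $E_s$ be a ball centred at $a$ with $\ell_s^M\mu(E_s)=(1-3\delta)^{-M}\chi(\ell_s^M)$, for $s$ large.

Set $B_{\mathbf i}=-X_{\mathbf i}V_{\mathbf i}$, where the $V_{\mathbf i}$ are i.i.d. uniform on $(1,2)$ and independent of everything else. Then $B_{\mathbf i}$ is independent of $A_{\mathbf i}$, so (K3) holds with $C_1=0$ and $F^a(0)=1/2$. Integrating out the $V_{\mathbf i}$ shows that they do not increase $\rho^*$. Part (a) of the lemma and regularity give (K1), and (K5) is clear.

Consider the indices $\mathbf n$ with $(1-2\delta)\ell_s\le n_l\le(1-\delta)\ell_s$ for all $l$. There are at least $c\ell_s^M$ of them, and they are different for different $s$. For each, the number of sites of $I_{\mathbf n}$ with $A_{\mathbf i}\in E_s$ is binomial with mean at least $(1+\delta)k$. So for large $s$, with probability at least $1/2$, the set $I$ of sites of the $k$ nearest neighbours has all its covariates in $E_s$.

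Also $k\ge\eta^2\ell_s^M\mu(E_s)$ with $\eta=(1-3\delta)^M$, and $T(x_s,\lambda_s)/T_{\mathbf n}\to1$. For the stated values of $h$,
$$\hat F^a_{k,h}(0)-\tfrac12=\frac1{2k}\sum_{\mathbf i\in I}X_{\mathbf i}.$$
If $\delta$ is small enough, part (b) of the lemma shows that each of these $\mathbf n$ contributes at least $\ell_s^{-M}/2$ to the series. Summing over $s$ gives divergence. ∎

**Lemma 4.6.** *Let $\delta\in(0,1/4)$. Let $\ell_s$ be positive integers with $\ell_{s+1}\ge2\ell_s$, and let $x_s,\lambda_s\ge0$ tend to infinity. Let $E_s\subset\mathcal G$ satisfy $\sum_sx_s(\ell_s^M\mu(E_s))^{-1/2}<\infty$. There is a strictly stationary field $(A_{\mathbf i},X_{\mathbf i})$, with $(A_{\mathbf i})$ i.i.d. of law $\mu$ and each $X_{\mathbf i}$ a symmetric sign independent of $A_{\mathbf i}$, that has the following properties.*

*(a) For some $C$ and all $r\ge1$, $\rho^*(r)\le\delta\sup\{e^{-\lambda_s}:C\ell_s\ge r\}$.*

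*(b) Fix $\eta\in(0,1]$ and let $s$ be large. Conditionally on $(A_{\mathbf i})$, every set $I\subset[1,(1-\delta)\ell_s]^M$ with $A_{\mathbf i}\in E_s$ on $I$ and $|I|\ge\eta^2\ell_s^M\mu(E_s)$ satisfies*
$$\mathbb P\Big(\sum_{\mathbf i\in I}X_{\mathbf i}\ge(1-\delta)^3\eta\,T(x_s,\lambda_s)\sqrt{|I|}\ \Big|\ (A_{\mathbf i})\Big)\ge e^{-x_s}.$$

**Proof.** The signs will carry a hidden bias on randomly placed cubes. The bias takes its values on a ladder. Each rung is rare enough to be hard to distinguish from a fluctuation of the rung below.

*Step 1: parameters.* Put $\lambda_s'=(1+\delta)\lambda_s$, and let $j_s$ maximise $(j+1)(x_s-j\lambda'_s)$. Define
$$\tau_s=\frac{\sqrt{1-\delta}\;T(x_s,\lambda_s')}{j_s+1},\qquad z_s=\exp\Big\{-\lambda'_s-\frac{\tau_s^2}{2(1-\delta^2)}\Big\}.$$
Then
$$j_s\lambda_s'+\frac{(j_s+1)\tau_s^2}{2(1-\delta)}=x_s,\qquad(j_s+1)\tau_s\ge(1-\delta)^2T(x_s,\lambda_s).\tag{8}$$
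By (3), $(1-\delta)\min(\lambda_s',2x_s)\le\tau_s^2\le4\lambda_s'$. Hence $\tau_s\to\infty$ and $\tau_s^2e^{-\lambda_s'}=o(e^{-\lambda_s})$. Also $(j_s+1)\tau_s\le x_s$ for large $s$. We use only the scales $s\ge s_0$, with $s_0$ so large that $\tau_s\ge1$, $z_s\le1/4$ and
$$\sum_{s\ge s_0}j_s\tau_s(\ell_s^M\mu(E_s))^{-1/2}\le\delta.\tag{9}$$

*Step 2: the field.* Fix an integer $q$ with $q^{-M}\le\delta$. For $\nu=(s,\mathbf y)$ with $\mathbf y\in\mathbb Z^M$, put
$$\psi_\nu=\ell_s^{-M/2}\big(\mathbf 1_{\mathbf y+[1,\ell_s]^M}-q^{-M}\mathbf 1_{\mathbf y+[1,q\ell_s]^M}\big),\qquad e_\nu=\mu(E_s)^{-1/2}\mathbf 1_{E_s},\qquad\tau_\nu=\tau_s.$$
Then $\sum_{\mathbf i}\psi_\nu(\mathbf i)=0$, $\sum_{\mathbf i}\psi_\nu(\mathbf i)^2\le1$ and $\int e_\nu^2\,d\mu=1$.

Take the following variables, all independent:

- covariates $A_{\mathbf i}$ of law $\mu$;
- Bernoulli marks $\omega_\nu$ with parameter $p_s=(q\ell_s)^{-M}$;
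- integer levels $N_\nu\in[-j_s,j_s]$, with $\mathbb P(N_\nu=l)$ proportional to $z_s^{|l|}$.

As in Matérn's hard-core process, call $\nu=(s,\mathbf y)$ *active* if $\omega_\nu=1$ and $\omega_{(s,\mathbf y')}=0$ whenever $0<|\mathbf y'-\mathbf y|<q\ell_s$. Active functions $\psi_\nu$ of one scale have disjoint supports. Put
$$m_{\mathbf i}=\sum_{\nu\text{ active}}N_\nu\tau_\nu\psi_\nu(\mathbf i)e_\nu(A_{\mathbf i}).$$
By (9), $|m_{\mathbf i}|\le\delta$. Given $(A,\omega,N)$, let the $X_{\mathbf i}$ be independent signs with means $m_{\mathbf i}$. The field is strictly stationary, and $\mathbb E(X_{\mathbf i}\mid A_{\mathbf i})=0$ because the levels are symmetric.

*Step 3: almost orthogonality.* For every $\omega$ and all finitely supported coefficients,
$$\Big\|\sum_{\nu\text{ active}}c_\nu\psi_\nu\Big\|_{\ell^2}^2\le C\sum c_\nu^2,\tag{10}$$
where $C$ depends only on $M$ and $q$.

To see this, let $f_s$ be the part of the sum at scale $s$, and let $c_s^2$ be the corresponding part of $\sum c_\nu^2$. Then $\|f_s\|\le c_s$. Let $s<s'$. A function $\psi_\nu$ of scale $s$ is orthogonal to $f_{s'}$ if $f_{s'}$ is constant on its support. Within the support of an active $\psi_{\nu'}$ of scale $s'$, the remaining supports of scale $s$ cover only sites within $q\ell_s$ of the boundary of one of the two cubes defining $\psi_{\nu'}$. There are at most $C\ell_s\ell_{s'}^{M-1}$ such sites. Hence $|\langle f_s,f_{s'}\rangle|\le C(\ell_s/\ell_{s'})^{1/2}c_sc_{s'}$, and summing gives (10).

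*Step 4: decomposition of a covariance.* Let $f,g$ be bounded centred functions of $(A_{\mathbf i},X_{\mathbf i})$ on finite sets $Z,Z'$ at distance at least $r$, with $\|f\|_2=\|g\|_2=1$. Put $\bar f=\mathbb E(f\mid\omega,N)$ and $\tilde f=\mathbb E(f\mid\omega)$, and define $\bar g,\tilde g$ likewise. The sites are independent given $(\omega,N)$, so
$$\mathbb Efg=\mathbb E\operatorname{Cov}(\bar f,\bar g\mid\omega)+\operatorname{Cov}(\tilde f,\tilde g).\tag{11}$$
For functions $f_1,f_2$ of countably many independent variables, the martingale proof of the inequality of Efron and Stein (1981) gives
$$|\operatorname{Cov}(f_1,f_2)|\le\sum_\nu(\mathbb E\operatorname{Var}_\nu f_1)^{1/2}(\mathbb E\operatorname{Var}_\nu f_2)^{1/2},\tag{12}$$
where $\operatorname{Var}_\nu$ is the variance in the $\nu$th variable alone.

We apply (12) to the levels in the first term of (11), and to the marks in the second. A level or a mark of scale $s$ affects a set of sites of diameter less than $3q\ell_s$. So only scales with $3q\ell_s\ge r$ contribute. Let $w$ be the supremum of $\tau_s^2e^{-\lambda_s'}$ over these scales. We show that both terms of (11) are at most $Cw$ in absolute value, with $C$ depending only on $M$ and $q$. This proves (a) once $s_0$ is large.

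*Step 5: the levels.* Let $\nabla_\nu^\pm\bar f$ be the change in $\bar f$ when $N_\nu$ becomes $N_\nu\pm1$. Set it to zero if the new value is out of range. If $d_1,d_2,\dots$ are successive increments along the ladder, starting from level $0$, then
$$(d_1+\dots+d_l)^2\le\sum_{i\le l}2^{l-i+1}d_i^2.$$
Since $z_s\le1/4$, summing against the law of $N_\nu$ yields
$$\mathbb E\operatorname{Var}_\nu\bar f\le4z_s\sum_\pm\mathbb E(\nabla_\nu^\pm\bar f)^2.\tag{13}$$

Fix $(\omega,N)$ and a sign, and work under the conditional law. For an active $\nu$ whose step is in range, $\nabla_\nu^\pm\bar f=\mathbb Ef(\mathcal L_\nu-1)$, where the likelihood ratio is
$$\mathcal L_\nu=\prod_{\mathbf i\in Z}(1+u_{\nu,\mathbf i}),\qquad u_{\nu,\mathbf i}=\pm\frac{\tau_\nu\psi_\nu(\mathbf i)e_\nu(A_{\mathbf i})X_{\mathbf i}}{1+m_{\mathbf i}X_{\mathbf i}}.$$
The $u_{\nu,\mathbf i}$ are centred. For any finite family of such $\nu$, let $G_{\mathbf i}=(\mathbb Eu_{\nu,\mathbf i}u_{\nu',\mathbf i})_{\nu,\nu'}$ and $G=\sum_{\mathbf i\in Z}G_{\mathbf i}$.

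Given $A_{\mathbf i}$, the second moment of $X_{\mathbf i}/(1+m_{\mathbf i}X_{\mathbf i})$ is $(1-m_{\mathbf i}^2)^{-1}\le(1-\delta^2)^{-1}$. Apply (10) with coefficients $c_\nu\tau_\nu e_\nu(a')$ and integrate in $a'$. In the order of positive semidefinite matrices, we obtain
$$G\preceq C\operatorname{diag}(\tau_\nu^2).$$
We also have
$$G_{\nu\nu}\le\sigma_\nu(Z):=\frac{\tau_\nu^2}{1-\delta^2}\sum_{\mathbf i\in Z}\psi_\nu(\mathbf i)^2.$$

In the next display all products, powers and exponentials are entrywise. By the Schur product theorem, the Gram matrix of the variables $\mathcal L_\nu-1$ satisfies
$$\prod_{\mathbf i\in Z}(1+G_{\mathbf i})-1\ \preceq\ e^G-1\ =\ G\cdot\sum_{l\ge1}\frac{G^{l-1}}{l!}\ \preceq\ C\operatorname{diag}\big(\tau_\nu^2e^{\sigma_\nu(Z)}\big).$$
By duality,
$$\sum_\nu\tau_\nu^{-2}e^{-\sigma_\nu(Z)}(\nabla_\nu^\pm\bar f)^2\le C\,\mathbb E(f^2\mid\omega,N).$$
Take expectations and use (13). This gives $\mathbb E\operatorname{Var}_\nu\bar f\le z_s\tau_s^2e^{\sigma_\nu(Z)}b_\nu$ with $\sum b_\nu\le C$. The same holds for $g$ and $Z'$, with numbers $b'_\nu$.

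Since $Z$ and $Z'$ are disjoint, $\sigma_\nu(Z)+\sigma_\nu(Z')\le\tau_s^2/(1-\delta^2)$. By (12) and the definition of $z_s$, the first term of (11) is at most $w\sum_\nu\sqrt{b_\nu b_\nu'}\le Cw$ in absolute value.

*Step 6: the marks.* Given $\omega$, let $\bar f=\sum_{\mathcal S}\bar f_{\mathcal S}$ be the Hoeffding decomposition in the active levels. For a set $\mathcal R$ of at most $2^M$ active indices of scale $s$, put
$$D_{\mathcal R}=\mathbb E(\bar f\mid\omega)-\mathbb E(\bar f\mid\omega,N_{\mathcal R}=0).$$
Up to sign, this is the change in $\tilde f$ caused by deactivating $\mathcal R$. By the Cauchy–Schwarz inequality,
$$D_{\mathcal R}^2\le\frac{\mathbb P(N_{\mathcal R}\ne0)}{\mathbb P(N_{\mathcal R}=0)}\operatorname{Var}\big(\mathbb E(\bar f\mid\omega,N_{\mathcal R})\mid\omega\big)\le Cz_s\sum_{\emptyset\ne\mathcal S\subset\mathcal R}\mathbb E(\bar f_{\mathcal S}^2\mid\omega).\tag{14}$$

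For $\nu=(s,\mathbf y)$, let $\mathcal R_\nu$ be the set of active $(s,\mathbf y')$ with $0<|\mathbf y'-\mathbf y|<q\ell_s$. It has at most $2^M$ elements. Switching $\omega_\nu$ from $0$ to $1$ either activates $\nu$ and nothing else, or deactivates exactly $\mathcal R_\nu$. Therefore
$$\mathbb E\operatorname{Var}_\nu\tilde f\le\mathbb E\big[\mathbf 1\{\nu\text{ active}\}D_{\{\nu\}}^2\big]+p_s\,\mathbb ED_{\mathcal R_\nu}^2.$$
A non-empty $\mathcal S$ lies in at most $(2q\ell_s)^M=2^M/p_s$ of the sets $\mathcal R_\nu$, all of one scale $s$. Sum over the contributing scales, using (14) and $z_s\le w$. We get $\sum_\nu\mathbb E\operatorname{Var}_\nu\tilde f\le Cw$, and likewise for $\tilde g$. By (12), the second term of (11) is at most $Cw$ in absolute value. This proves (a).

*Step 7: proof of (b).* Condition on $(A_{\mathbf i})$. The events that $(s,\mathbf y)$ is active, for $\mathbf y\in(-\delta\ell_s,0]^M$, are disjoint, and each has probability at least $cp_s$. So with probability at least $cz_s^{j_s}$, one of these indices is active and has level $j_s$. Its smaller cube contains $I$, and scale $s$ then contributes at least $(1-\delta)\eta j_s\tau_s\sqrt{|I|}$ to $\sum_Im_{\mathbf i}$.

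The contribution of the other scales is symmetric and independent of this event. It is therefore non-negative with probability at least $1/2$.

Given $(A,\omega,N)$, the variables $X_{\mathbf i}-m_{\mathbf i}$ are independent and centred. They are bounded by $2$ and have variances at least $1-\delta^2$. Since $\tau_s\to\infty$ and $\tau_s^2/|I|\to0$, Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2) gives, uniformly,
$$\mathbb P\Big(\sum_I(X_{\mathbf i}-m_{\mathbf i})\ge\tau_s\sqrt{|I|}\ \Big|\ A,\omega,N\Big)\ge\exp\Big\{-\frac{(1+o(1))\tau_s^2}{2(1-\delta^2)}\Big\}.$$
When all three events occur, $\sum_IX_{\mathbf i}\ge(1-\delta)\eta(j_s+1)\tau_s\sqrt{|I|}$. Their joint probability is at least
$$c\exp\Big\{-j_s\lambda_s'-\frac{(1+o(1))(j_s+1)\tau_s^2}{2(1-\delta^2)}\Big\}.$$
As $1-\delta^2>1-\delta$, part (b) follows from (8). ∎

**Corollary 4.1.** *Let $\Lambda$ be regular, with $\gamma=\lim\Lambda(r)/\log r$, and let $L=\mathbf 1_{[0,1]}$. Consider almost complete bounds, uniform over $k\in\mathcal K_{\mathbf n}$ and $h\ge0$, for the error in excess of the two bias terms of Theorem 4.2.*

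1. *The rate $\sqrt{\log\hat{\mathbf n}/k}$ holds for all fields satisfying (K1)–(K4) if and only if $\gamma>0$.*
2. *If $\gamma>0$, the infimum of the constants valid for all fields satisfying (K1)–(K5) is $\sqrt{\kappa(\gamma/M)/2}$. It equals the value $1/\sqrt2$ of independent data if and only if $\gamma\ge M/2$.*
3. *If $\gamma=0$, the optimal rate is $\log\hat{\mathbf n}/\sqrt{k\lambda_{\mathbf n}}$, and the corresponding infimum is $1/\sqrt8$.*

**Proof.** We have $\lambda_{\mathbf n}/\log\hat{\mathbf n}\to\gamma/M$. Combine Theorems 4.2 and 4.3 with the properties of $\kappa$ in Section 3. ∎

### 4.4. A consequence for the law of the iterated logarithm

**Theorem 4.4.** *Let $M=1$ and let $\Lambda$ be regular. Let $(X_i)$ be a bounded, centred, strictly stationary sequence satisfying (K1). Put*
$$S_n=X_1+\dots+X_n,\qquad\sigma^2=\limsup_n\mathbb ES_n^2/n,\qquad t_n=T(\log\log n,\Lambda(n)).$$
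*Then*
$$\limsup_n\frac{|S_n|}{t_n\sqrt n}\le\sigma\quad\text{a.s.}$$
*For each $\varepsilon\in(0,1)$ there is such a sequence, with values $\pm1$ and $\sigma>0$, for which the upper limit is at least $(1-\varepsilon)\sigma$ a.s.*

For the mixing rate $(\log r)^{-\gamma}$, the sharp bound for $\limsup|S_n|/\sqrt{2\sigma^2n\log\log n}$ is therefore $\sqrt{\kappa(\gamma)}$. It exceeds $1$ exactly when $\gamma<1/2$. If $\Lambda(r)=o(\log\log r)$, this upper limit can be infinite.

**Proof.** For the upper bound, fix $\eta>0$ and $v>\sigma^2$, and let $n=\lfloor(1+\eta)^s\rfloor$. Lemma 4.4 and (4) give, for large $s$ and all $l\le n$,
$$\mathbb P\big(|S_l|>(1+\eta)t_n\sqrt{nv}\big)\le2(\log n)^{-1-\eta/2}.$$
Apply this at $m=\lceil(\log n)^{\eta/4}\rceil$ evenly spaced values of $l$. The total probability is summable in $s$.

Lemma 4.1, used on residue classes, gives $\|S_l\|_p\le C_p\sqrt l$. For $p>2$, dyadic chaining then gives $\|\max_{l\le N}|S_l|\|_p\le C_p\sqrt N$. So the probability that the partial sums oscillate by more than $\sqrt n$ between some two consecutive grid points is at most $C_pm^{1-p/2}$. This is summable in $s$ for large $p$. Also $t_n\to\infty$, and $t_{n'}/t_n\to1$ whenever $n'\asymp n$. The Borel–Cantelli lemma gives the upper bound as $\eta\downarrow0$ and $v\downarrow\sigma^2$.

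For the lower bound, apply Lemma 4.6 with $E_s=\mathcal G$, $x_s=\log s$, $\ell_s=D^s$ for an integer $D\ge\delta^{-2}$, and $\lambda_s=\Lambda(\ell_s)$. Then (K1) holds and $\rho^*(1)\le\delta$, so $\sigma^2\le(1+\delta)/(1-\delta)$.

Put $n_s=\lfloor(1-\delta)\ell_s\rfloor$. By part (b) with $\eta^2=1-2\delta$, for large $s$ the event
$$S_{n_s}-S_{n_{s-1}}\ge(1-\delta)^3(1-2\delta)\,T(x_s,\lambda_s)\sqrt{\ell_s}$$
has probability at least $1/s$. These events depend on disjoint sets of sites. By Lemma 4.1, the variance of any finite sum of their indicators is at most twice its mean. Chebyshev's inequality shows that infinitely many of them occur almost surely. Since $T(x_s,\lambda_s)\sim t_{n_s}\sim t_{n_{s-1}}$,
$$\limsup_n\frac{|S_n|}{t_n\sqrt n}\ge\frac{(1-\delta)^3(1-2\delta)}{1+\delta}\quad\text{a.s.}$$
The upper bound now forces $\sigma>0$, and it remains to take $\delta$ small. ∎
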